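# SHARP LIMITS ON THE EXISTENCE OF NEWTON DIRECTIONS FOR CLASSES OF CENTRAL PATH MAPS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The long-step framework of Burer and Monteiro applies Newton's method to a central path equation $\Phi(X,S)=\nu I$ and rescales the iterate before every step. We ask whether a better map $\Phi$ could guarantee the Newton direction without rescaling. The *threshold* of $\Phi$ is the largest number such that the Newton system is nonsingular, for all problem data, whenever the ratio of the extreme eigenvalues of $XS$ is below it. For matrices of order $n\ge3$, we prove that the threshold is at most 9 for two classes of maps: those that are $C^2$ at the origin with a nondegenerate quadratic part, and those that are semialgebraic and remain well conditioned under scaling. The four maps of the framework, including $(XS+SX)/2$, have threshold exactly 9.

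Two further results concern maps that are homogeneous of degree two and have trace $X\bullet S$. A continuous nonsingular Jacobian at one strictly complementary solution with $X,S\neq0$ forces a singular Newton system, for some data, in every sufficiently wide neighborhood. We also classify the maps of this kind that are linear in $S$ and never give a singular system. Such maps exist, but none satisfies the assumptions of the long-step framework.

KEY WORDS: semidefinite programming, interior-point methods, Newton directions, central path maps, wide neighborhoods, scaling

## 1 Introduction

In linear programming, the Newton system for the central path equations $x_is_i=\nu$ is nonsingular at every interior point. In semidefinite programming (SDP), the equation $XS=\nu I$ must first be replaced by an equivalent equation

$$\Phi(X,S)=\nu I \tag{1}$$

with a symmetric left-hand side, and this guarantee can be lost. Burer and Monteiro [3] developed a theory of long-step methods for a general map $\Phi$ and applied it to

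$$\Phi(X,S)=(XS+SX)/2, \tag{2}$$
$$\Phi(X,S)=L_x^TSL_x, \tag{3}$$
$$\Phi(X,S)=X^{1/2}SX^{1/2}, \tag{4}$$
$$\Phi(X,S)=W^{1/2}XSW^{-1/2}. \tag{5}$$

Here $X=L_xL_x^T$ is the Cholesky factorization, and $W\succ0$ solves $WXW=S$. Each iteration of their algorithm replaces $(X,S)$ by a scaled pair $(PXP^T,P^{-T}SP^{-1})$ at which the Newton direction is known to exist. Since their framework leaves the map free, it raises a question: is the need to rescale a defect of the maps (2)–(5) that a better map would remove?

Existence has been studied extensively for individual maps. The map (2) is due to Alizadeh, Haeberly and Overton [1], who showed that its Jacobian is nonsingular at nondegenerate, strictly complementary solutions. Shida, Shindoh and Kojima [12] and Todd, Toh and Tütüncü [13] showed that its direction exists when $XS+SX\succeq0$, and [13] contains an example in which it does not exist. Other conditions bound the *spread*

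$$\rho(X,S)\equiv\lambda_{\max}[XS]/\lambda_{\min}[XS],$$

which does not depend on the scaling. The condition of Monteiro and Zanjácomo [10] for (2) amounts to $\rho\le3$. It was improved by Monteiro and Todd [8] and by Tunçel and Wolkowicz [14]. The condition of Monteiro and Tsuchiya [9] for (4) amounts to $\rho<3+2\sqrt2$, and related results covering (3) and (5) appear in [11]. To our knowledge, $3+2\sqrt2\approx5.83$ is the best published bound on the spread alone for these maps, and no obstruction is known that applies to a general class of maps.

Call $(X,S)$ *singular* if the Newton system of some SDP is singular there, and let $\rho^*(\Phi)$ be the infimum of the spreads of singular pairs. We prove the following.

* If $n\ge3$ and $\Phi$ is $C^2$ at the origin with a nondegenerate quadratic part, then $\rho^*(\Phi)\le9$ (Theorem 3.3). This covers polynomial maps of every degree that satisfy $\Phi(tI,S)=tS$. The same bound holds for semialgebraic maps that are well conditioned under scaling (Theorem 3.4).
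* If $n\ge3$, each of the maps (2)–(5) has $\rho^*(\Phi)=9$ (Theorems 4.1–4.3). Thus (2) is optimal in the first class, and (3)–(5) are optimal in the second. In both classes, the wide neighborhood of opening $\gamma$ contains a singular pair when $\gamma>8/(n+8)$, and this constant is sharp.
* Suppose that $\Phi$ is homogeneous of degree two and has trace $X\bullet S$. If it has a continuous nonsingular Jacobian at one strictly complementary solution with $X,S\ne0$, then every wide neighborhood with $\gamma>\sqrt3/2$ contains a singular pair (Theorem 3.5).
* Under the same normalization, we determine all maps that are linear in $S$ and have no singular pair (Theorem 3.7). The simplest is the solution $\Phi$ of $X\Phi+\Phi X=2XSX$. None of them fits the framework of [3] (Corollary 3.8).

These statements concern the worst case over the data and the current point. They do not say that an algorithm started on the central path will meet a singular pair.

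Section 2 gives tests for singularity and derives the constant 9 from a quadratic form attached to the scalings. Section 3 contains the results on general maps. Section 4 treats the maps (2)–(5) and the new map.

### 1.1 Notation and Terminology

Throughout, $n\ge2$. We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\mathcal S^n_{++}$ for the positive definite ones, and $\mathcal P\equiv\mathcal S^n_{++}\times\mathcal S^n_{++}$. The inner product is $A\bullet B\equiv\operatorname{Tr}A^TB$, and a star on an operator denotes its adjoint. We set $\operatorname{sym}(G)\equiv(G+G^T)/2$ and $E_{ij}\equiv e_ie_j^T$.

For nonsingular $P$, let $P\cdot(X,S)\equiv(PXP^T,P^{-T}SP^{-1})$. These pairs form the *orbit* of $(X,S)$. Two pairs in $\mathcal P$ have the same orbit exactly when their products have the same eigenvalues. With $\mu\equiv X\bullet S/n$ and $\gamma\in(0,1)$, the wide neighborhood is

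$$\mathcal N(\gamma)\equiv\{(X,S)\in\mathcal P:\lambda_{\min}[XS]\ge(1-\gamma)\mu\}.$$

For the maps (2)–(5), this is the neighborhood used in [3].

## 2 Singular Pairs for General Central Path Equations

This section sets up the Newton system and develops the two tools on which the later proofs rest.

### 2.1 The Newton system

The following assumption is in force throughout. It is the part of Assumptions 1 and 2 of [3] that concerns interior points.

**Assumption A.** *The map $\Phi:\mathcal P\to\mathcal S^n$ is $C^2$, and there is a homeomorphism $\varphi$ of $[0,\infty)$ such that, for $\nu\ge0$, equation (1) is equivalent to $XS=\varphi(\nu)I$.*

Consider the problem $\min\{C\bullet X:A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$, where the $A_i$ are linearly independent, and its dual with slack $S=C-\sum_iy_iA_i$. At a strictly feasible point, the Newton system for (1) is

$$\Phi_x(\Delta X)+\Phi_s(\Delta S)=\nu I-\Phi,\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad A_i\bullet\Delta X=0\ \ \forall i, \tag{6}$$

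where $\Phi_x$ and $\Phi_s$ are the partial derivatives at $(X,S)$. A pair in $\mathcal P$ is *singular* if it is strictly feasible for some problem whose system (6) is singular there. Otherwise it is *regular*. The threshold of $\Phi$ is

$$\rho^*(\Phi)\equiv\inf\{\rho(X,S):(X,S)\text{ is singular}\}\in[1,\infty].$$

The next two lemmas are versions of the monotonicity criteria in [12, 13, 14].

**Lemma 2.1.** *A pair $(X,S)$ is singular if and only if $\ker\Phi'(X,S)$ contains a nonzero $(A,B)$ with $A\bullet B=0$. In that case, (6) is singular for a problem with $m=1$.*

*Proof.* A nonzero solution of the homogeneous system has $\Delta X\bullet\Delta S=0$, and $(\Delta X,\Delta S)\ne0$ because the $A_i$ are independent. Conversely, let $(A,B)$ be given. Take $A_1=B$ if $B\neq0$, and otherwise take any nonzero $A_1$ orthogonal to $A$. With $b_1=A_1\bullet X$ and $C=S$, the pair is strictly feasible, and $(A,B)$ extends to a solution of the homogeneous system. ∎

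The scaled map $\Phi^P(X,S)\equiv\Phi(P\cdot(X,S))$ also satisfies Assumption A. Since scaling preserves $A\bullet B$, a pair $(X,S)$ is singular for $\Phi^P$ exactly when $P\cdot(X,S)$ is singular for $\Phi$. In particular, a fixed scaling does not change the threshold.

**Lemma 2.2.** *For $(X,S)\in\mathcal P$, the following conditions are equivalent and imply that $(X,S)$ is regular:*

(a) *$A\bullet B<0$ for every nonzero $(A,B)\in\ker\Phi'(X,S)$;*

(b) *$\Phi_x^*(U)\bullet\Phi_s^*(U)>0$ for every nonzero $U\in\mathcal S^n$.*

*If they fail, there is a singular pair whose spread is at most $\rho(X,S)$ and which lies in every $\mathcal N(\gamma)$ containing $(X,S)$.*

*Proof.* Each of (a), (b) and regularity implies that $\Phi_s$ is invertible. In that case put $\Gamma\equiv\Phi_s^{-1}\Phi_x$, so that the kernel consists of the pairs $(A,-\Gamma(A))$. Condition (a) says that $A\bullet\Gamma(A)>0$ for $A\ne0$. So does (b), on setting $A=\Phi_s^*(U)$. Regularity follows from (a) and Lemma 2.1.

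Now consider the pairs $(X,(1-t)\mu X^{-1}+tS)$ for $t\in[0,1]$. Their products are $(1-t)\mu I+tXS$, so they have the stated spread and neighborhood properties. Suppose that all of them are regular, and fix $A\ne0$. Then $A\bullet\Gamma(A)$ is continuous in $t$ and never zero. Since $\Phi(Y,\mu Y^{-1})$ does not depend on $Y$, at $t=0$ we have $\Gamma(A)=\mu X^{-1}AX^{-1}$. Hence $A\bullet\Gamma(A)$ is positive at $t=0$, and therefore at $t=1$. Thus (a) holds. ∎

Note that $\Phi_x^*(U)$ and $\Phi_s^*(U)$ are the partial gradients of the scalar function $U\bullet\Phi$.

### 2.2 A quadratic form associated with scaling

For $G\in\mathbb R^{n\times n}$, define

$$q_{(X,S)}(G)\equiv\operatorname{sym}(GX)\bullet\operatorname{sym}(SG).$$

This form enters both tests of Lemma 2.2. It is the inner product of the two partial gradients of $\operatorname{Tr}(GXS)$. Also, the velocity of the curve $e^{tG}\cdot(X,S)$ at $t=0$ is

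$$\xi_G\equiv(GX+XG^T,\,-G^TS-SG), \tag{7}$$

and the inner product of its two components is $-4q_{(X,S)}(G)$. Direct substitution gives

$$q_{P\cdot(X,S)}(PGP^{-1})=q_{(X,S)}(G). \tag{8}$$

For $n\ge3$ and $r\ge1$, let

$$N\equiv E_{12}+\sqrt3\,E_{23},\qquad v\equiv(e_1-\sqrt3\,e_3)/2,\qquad D_r\equiv I+(r-1)vv^T. \tag{9}$$

The matrix $N$ is nilpotent, and the pair $(I,D_r)$ has spread $r$.

The hypothesis $\operatorname{Tr}G^2\ge0$ in the next lemma is used in [11] to derive a norm inequality; see also [3, Lemma 4.16]. We use it with a multiplier instead, which gives the exact constant.

**Lemma 2.3.** *The following statements hold:*

(a) *if $\rho(X,S)<9$, $G\ne0$ and $\operatorname{Tr}G^2\ge0$, then $q_{(X,S)}(G)>0$;*

(b) *if $n\ge3$, then $q_{(I,D_r)}(N)=(9-r)/4$.*

*Proof.* For (a), we may use (8) and multiply $S$ by a positive number to assume that $X=I$ and $S=\operatorname{diag}(d)$ with $1<d_i<9$. Then $2q_{(I,S)}(G)=\operatorname{Tr}[SG(G+G^T)]$, and hence

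$$2q_{(I,S)}(G)-2\operatorname{Tr}G^2=\sum_i2(d_i-1)G_{ii}^2+\sum_{i<j}\left[d_iG_{ij}^2+d_jG_{ji}^2+(d_i+d_j-4)G_{ij}G_{ji}\right].$$

Since $(\sqrt{d_i}-\sqrt{d_j})^2<4<(\sqrt{d_i}+\sqrt{d_j})^2$, we have $|d_i+d_j-4|<2\sqrt{d_id_j}$. The right-hand side is therefore positive for $G\ne0$, which proves (a).

For (b), the matrix

$$\operatorname{sym}(N(N+N^T))=E_{11}+3E_{22}+\tfrac{\sqrt3}{2}(E_{13}+E_{31})$$

has trace 4, and $v$ is a unit eigenvector with eigenvalue $-1/2$. Thus $2q_{(I,D_r)}(N)=4-(r-1)/2$. ∎

**Proposition 2.4.** *Let $n\ge3$.*

(a) *If $\rho^*(\Phi)\ge9$ and $\gamma<8/(n+8)$, then every pair in $\mathcal N(\gamma)$ is regular.*

(b) *Suppose that, for every $r>9$, the conditions of Lemma 2.2 fail somewhere on the orbit of $(I,D_r)$. Then $\rho^*(\Phi)\le9$, and $\mathcal N(\gamma)$ contains a singular pair for every $\gamma>8/(n+8)$.*

*Proof.* Since $\lambda_{\max}\le n\mu-(n-1)\lambda_{\min}$, every pair in $\mathcal N(\gamma)$ has spread at most $r_\gamma\equiv1+n\gamma/(1-\gamma)$. Moreover, the orbit of $(I,D_{r_\gamma})$ lies in $\mathcal N(\gamma)$. The numbers $r_\gamma-9$ and $\gamma-8/(n+8)$ have the same sign. This gives (a), and together with Lemma 2.2 it gives (b). ∎

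## 3 Analysis of General Maps

We now study four classes of maps. Each assumption introduced below applies only where it is invoked.

### 3.1 Maps that are smooth at the origin

**Assumption B.** *Near $(0,0)$, the map $\Phi$ is the restriction of a $C^2$ map defined on a full neighborhood of $(0,0)$. Moreover, with $\mathcal B(X,S)\equiv\Phi''(0,0)[(X,0),(0,S)]$, the operator $\mathcal B(I,\cdot)$ is invertible.*

The invertibility is automatic if $\Phi(tI,S)=tS$, and in particular if $\Phi$ equals $XS$ on commuting pairs. We need two algebraic lemmas.

**Lemma 3.1.** *Let $\beta$ be a real bilinear form on $\mathcal S^n\times\mathcal S^n$ such that $\beta(X,X^{-1})$ is constant on $\mathcal S^n_{++}$. Then $\beta(X,S)=\operatorname{Tr}(GXS)$ for some $G\in\mathbb R^{n\times n}$.*

*Proof.* Write $\beta(X,S)=T(X)\bullet S$ with $T$ linear. After subtracting the form $\operatorname{Tr}(T(I)XS)$, we may assume that $T(I)=0$, so that the constant is zero. Taking $X=I+tA$ and expanding in $t$ gives

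$$T(A)\bullet A^k=0\qquad\text{for all }A\in\mathcal S^n,\ k\ge0. \tag{10}$$

The case $k=1$ shows that $T^*=-T$. Differentiating the case $k=2$ then gives $T(A^2)=AT(A)+T(A)A$. Hence $T$ is a derivation of the product $A\circ B\equiv\operatorname{sym}(AB)$.

Let $D$ be diagonal with distinct entries. By (10), $T(D)$ has zero diagonal, so $T(D)=KD-DK$ for a skew-symmetric $K$. The operator $T_1(A)\equiv T(A)-(KA-AK)$ is a skew-adjoint derivation that annihilates $D$. It therefore annihilates all polynomials in $D$, that is, all diagonal matrices. Consequently it commutes with each map $A\mapsto E_{ii}\circ A$.

For $i\neq j$, the solutions of $E_{ii}\circ A=E_{jj}\circ A=A/2$ are the multiples of $E_{ij}+E_{ji}$. This matrix is thus an eigenvector of $T_1$, and its eigenvalue is zero by skew-adjointness. Hence $T_1=0$ and $T(A)=\operatorname{sym}(2KA)$. ∎

**Lemma 3.2.** *Let $n\ge3$, and let $\mathcal W\subseteq\mathbb R^{n\times n}$ be a subspace with $\operatorname{sym}(\mathcal W)=\mathcal S^n$. Then there is $G\in\mathcal W$ such that the matrix $N$ of (9) is a limit of matrices $cR^{-1}GR$ with $c>0$ and $R$ nonsingular.*

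*Proof.* We first show that some element of $\mathcal W$ has a minimal polynomial of degree at least 3. Suppose not. Given a unit vector $e$, choose $G=ee^T+K\in\mathcal W$ with $K$ skew-symmetric. The space $\mathcal E\equiv\operatorname{span}\{e,Ge\}$ is invariant under $G$, and hence under $K$. So the nonzero space $\mathcal E^\perp$ is also invariant, and $G=K$ on it.

If $k\equiv\|Ke\|\ne0$, the minimal polynomial of $G$ on $\mathcal E$ is $t^2-t+k^2$. This has no root on the imaginary axis, while $G$ has such an eigenvalue on $\mathcal E^\perp$, a contradiction. Thus $Ke=0$, and 1 is an eigenvalue of $G$. A nonzero $K$ would contribute two more distinct eigenvalues, so $K=0$. It follows that $\mathcal W\supseteq\mathcal S^n$. But then $\mathcal W$ contains a matrix with three distinct eigenvalues, again a contradiction.

We may therefore choose $G\in\mathcal W$ and $u$ such that $G^2u,Gu,u$ are independent. Let $\widehat G$ represent $G$ in a basis that begins with these vectors, in this order. Then $\widehat Ge_3=e_2$ and $\widehat Ge_2=e_1$. With $Z_t\equiv\operatorname{diag}(t,1,t^{-1},1,\dots,1)$,

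$$\lim_{t\to\infty}t^{-1}Z_t\widehat GZ_t^{-1}=e_1w^T+e_2e_3^T$$

for a vector $w$ with $w_1=w_3=0$ and $w_2=1$. The limit has rank two, its square is $E_{13}$, and its cube is zero. It therefore has the same Jordan form as $N$, and one further similarity completes the proof. ∎

**Theorem 3.3.** *Let $n\ge3$, and let $\Phi$ satisfy Assumption B. Then $\rho^*(\Phi)\le9$, and $\mathcal N(\gamma)$ contains a singular pair for every $\gamma>8/(n+8)$.*

*Proof.* Letting $\nu\to0$ in $\Phi(X,\nu X^{-1})=\varphi^{-1}(\nu)I$ shows that $\Phi(X,0)=0$ for small $X\succ0$. Likewise $\Phi(0,S)=0$ for small $S\succ0$. By continuity, $\Phi$ and its unmixed derivatives of order at most two vanish at the origin. Hence, as $t\downarrow0$,

$$t^{-2}\Phi(tX,tS)\to\mathcal B(X,S),\qquad t^{-1}\Phi'(tX,tS)\to\mathcal B'(X,S). \tag{11}$$

The first limit shows that $\mathcal B(X,X^{-1})$ is constant. By Lemma 3.1, for each $U\in\mathcal S^n$ there is $G$ with

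$$U\bullet\mathcal B(X,S)=\operatorname{Tr}(GXS)\quad\text{for all }X,S. \tag{12}$$

The matrices $G$ that occur in this way form a subspace $\mathcal W$. Setting $X=I$ gives $\operatorname{sym}(G)=\mathcal B(I,\cdot)^*(U)$, so $\operatorname{sym}(\mathcal W)=\mathcal S^n$.

Take $G$ from Lemma 3.2, with a corresponding $U$, and let $r>9$. By Lemma 2.3(b) and continuity, $q_{(I,D_r)}(R^{-1}GR)<0$ for some $R$. By (8), $q_{(X,S)}(G)<0$ at $(X,S)\equiv R\cdot(I,D_r)$. By (11) and (12), condition (b) of Lemma 2.2 fails at $(tX,tS)$ for small $t>0$.

The pair $(tX,tS)$ has the same spread as $(I,D_r)$ and belongs to the same neighborhoods $\mathcal N(\gamma)$. The proof of Proposition 2.4(b) therefore applies and gives both conclusions. ∎

### 3.2 Well-conditioned semialgebraic maps

The maps (3)–(5) are not smooth at the origin. They are covered by an assumption that involves interior points only.

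**Assumption C.** *The map $\Phi$ is semialgebraic. For each fixed $(X,S)\in\mathcal P$, the values $\Phi^P(X,S)$ are bounded independently of $P$, and the derivatives $(\Phi^P)'(X,S)$ have right inverses that are bounded independently of $P$.*

The bounds may depend on $n$ and on $(X,S)$ in any way.

**Theorem 3.4.** *Let $n\ge3$, and let $\Phi$ satisfy Assumption C. Then $\rho^*(\Phi)\le9$, and $\mathcal N(\gamma)$ contains a singular pair for every $\gamma>8/(n+8)$.*

*Proof.* Fix $r>9$, and let $P_t\equiv e^{tN}=I+tN+t^2N^2/2$. The function $g(t)\equiv\Phi^{P_t}(I,D_r)$ is bounded and semialgebraic. Each entry of $g'$ is semialgebraic, and so it is monotone for large $t$ [4, Chapter 3]. It thus has a limit in $[-\infty,\infty]$, which must be zero because $g$ is bounded. Hence $g'(t)\to0$.

Since $P_{t+s}=P_tP_s$, we have $g'(t)=(\Phi^{P_t})'(I,D_r)[\xi_N]$, where $\xi_N$ is given by (7) at $(I,D_r)$. Let $J_t$ be the bounded right inverses of Assumption C. Then

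$$(A_t,B_t)\equiv\xi_N-J_t(g'(t))\in\ker(\Phi^{P_t})'(I,D_r),$$

and $(A_t,B_t)\to\xi_N$. By Lemma 2.3(b), $A_t\bullet B_t\to r-9>0$. So condition (a) of Lemma 2.2 fails for $\Phi$ at $P_t\cdot(I,D_r)$ when $t$ is large. Now apply Proposition 2.4(b). ∎

### 3.3 Maps with a nonsingular Jacobian at a solution

The remaining results use a normalization that all of (2)–(5) satisfy.

**Assumption D.** *For all $(X,S)\in\mathcal P$ and $t>0$, $\operatorname{Tr}\Phi(X,S)=X\bullet S$ and $\Phi(tX,tS)=t^2\Phi(X,S)$.*

A pair $(\bar X,\bar S)$ of positive semidefinite matrices is *strictly complementary* if $\bar X\bar S=0$ and $\bar X+\bar S\succ0$. If the system (6) of some SDP is nonsingular at such a pair, then $\Phi'(\bar X,\bar S)$ is onto. This nonsingularity is what underlies the fast local convergence of methods based on (2). We show that it cannot be combined with regularity in a sufficiently wide neighborhood.

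**Theorem 3.5.** *Let $\Phi$ satisfy Assumption D. Suppose that it extends to a $C^1$ map near a strictly complementary pair $(\bar X,\bar S)$ with $\bar X\ne0$ and $\bar S\ne0$, and that $\Phi'(\bar X,\bar S)$ is onto. Then $\mathcal N(\gamma)$ contains a singular pair whenever*

$$\gamma>1/2\quad\text{and}\quad n(2\gamma-1)^2>8(1-\gamma). \tag{13}$$

*In particular, it does so for every $\gamma>\sqrt3/2$.*

*Proof.* After replacing $\Phi$ by some $\Phi^P$, we may assume that $\bar X=\operatorname{diag}(I_k,0)$ and $\bar S=I-\bar X$, where $0<k<n$. For $P$ near $I$, the pair $P\cdot(\bar X,\bar S)$ is the limit of the central pairs $P\cdot(\bar X+\nu\bar S,\bar S+\nu\bar X)$ as $\nu\downarrow0$, so $\Phi$ vanishes there. Thus $\ker\Phi'(\bar X,\bar S)$ contains every $\xi_G$. In block form, these are the pairs

$$\left(\begin{bmatrix}A_1&Z\\Z^T&0\end{bmatrix},\ \begin{bmatrix}0&-Z\\-Z^T&B_2\end{bmatrix}\right),$$

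with $A_1$ and $B_2$ symmetric and $Z$ arbitrary. They form a space of dimension $n(n+1)/2$, which is the whole kernel by surjectivity.

The functional $(A,B)\mapsto A_{1n}+B_{1n}$ vanishes on this kernel. It is therefore the derivative at $(\bar X,\bar S)$ of $f\equiv U\bullet\Phi$ for some $U$. At that pair, the partial gradients of $f$ satisfy $f_x\bullet f_s=1/2$.

At a pair in $\mathcal P$, put $\lambda\equiv f/(X\bullet S)$. Assumption D gives $\Phi_x^*(I)=S$, $\Phi_s^*(I)=X$, and Euler's identity $X\bullet f_x+S\bullet f_s=2f$. Hence

$$\Phi_x^*(U-\lambda I)\bullet\Phi_s^*(U-\lambda I)=(f_x-\lambda S)\bullet(f_s-\lambda X)=f_x\bullet f_s-\frac{f^2}{X\bullet S}. \tag{14}$$

Let $p\equiv(2\gamma-1)/(4\gamma)$, $w\equiv\sqrt{1-p}\,e_1+\sqrt p\,e_n$ and $D\equiv(1-\gamma)I+\gamma n\,ww^T$. Define

$$X_\epsilon\equiv\operatorname{diag}(1,\dots,1,\epsilon^2D_{k+1,k+1},\dots,\epsilon^2D_{nn}),\qquad S_\epsilon\equiv\epsilon^2X_\epsilon^{-1/2}DX_\epsilon^{-1/2}.$$

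The product $X_\epsilon S_\epsilon$ is similar to $\epsilon^2D$, so the pair lies in $\mathcal N(\gamma)$ and $X_\epsilon\bullet S_\epsilon=n\epsilon^2$. Also $(X_\epsilon,S_\epsilon)=(\bar X,\bar S)+O(\epsilon)$, and thus $f(X_\epsilon,S_\epsilon)=\epsilon D_{1n}/\sqrt{D_{nn}}+o(\epsilon)$. As $\epsilon\downarrow0$, the quantity (14) tends to

$$\frac12-\frac{D_{1n}^2}{nD_{nn}}=\frac{8(1-\gamma)-n(2\gamma-1)^2}{16D_{nn}},$$

which is negative by (13). Lemma 2.2 now gives a singular pair in $\mathcal N(\gamma)$. Finally, (13) reduces to $\gamma>\sqrt3/2$ for $n=2$, and it becomes weaker as $n$ grows. ∎

### 3.4 Maps that are linear in $S$

The maps (2)–(4) have the form $\Phi(X,S)=\mathcal L_X(S)$, where $\mathcal L_X$ is a linear operator. Under Assumption D, we now find all maps of this form that have no singular pair.

We use the Riemannian metric $\langle A,B\rangle_X\equiv\operatorname{Tr}(X^{-1}AX^{-1}B)$ on $\mathcal S^n_{++}$, whose geodesics satisfy $\ddot X=\dot XX^{-1}\dot X$; see [2, Chapter 6]. A vector field $\zeta$ is a *Killing field* exactly when $\langle\zeta(X),\dot X\rangle_X$ is constant along every geodesic. A $C^2$ field with this property is automatically smooth. The following description is classical.

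**Lemma 3.6.** *Every Killing field on $\mathcal S^n_{++}$ has the form $\zeta(X)=\operatorname{sym}(GX)$ for a unique $G\in\mathbb R^{n\times n}$.*

*Proof.* The space is the Riemannian product of a line and $SL_n(\mathbb R)/SO(n)$. Its Killing fields form the Lie algebra of its isometry group, whose identity component is the product of those of the factors [7, Theorems VI.3.4 and VI.3.5]. For the second factor, this component is induced by $SL_n(\mathbb R)$ [5, Theorem V.4.1]. The line contributes the multiples of $G=I$. For uniqueness, if $\operatorname{sym}(GX)=0$ for all $X$, then $G$ is skew-symmetric and commutes with every symmetric matrix, so $G=0$. ∎

Call a linear map $\Lambda:\mathcal S^n\to\mathbb R^{n\times n}$ *admissible* if

1. $\Lambda(I)=I$ and $\operatorname{Tr}\Lambda(V)=\operatorname{Tr}V$ for all $V$;
2. $\Lambda(V)$ is similar to a skew-symmetric matrix only when $V=0$.

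**Theorem 3.7.** *If $\Lambda$ is admissible, then the equation*

$$\operatorname{sym}\left(X^{-1}\Lambda(\Phi)\right)=S \tag{15}$$

*defines a rational map $\Phi$ on $\mathcal P$ that is linear in $S$, satisfies Assumptions A and D, and has no singular pair. Conversely, every map that is linear in $S$, satisfies Assumptions A and D, and has no singular pair arises in this way from a unique admissible $\Lambda$.*

*Proof.* A matrix is similar to a skew-symmetric one exactly when it equals $XK$ with $X\succ0$ and $K$ skew-symmetric, because $RKR^{-1}=(RR^T)(R^{-T}KR^{-1})$. So condition 2 says that $V\mapsto\operatorname{sym}(X^{-1}\Lambda(V))$ is invertible for every $X\succ0$.

Let $\Lambda$ be admissible. Then (15) defines a rational map that is linear in $S$ and homogeneous of degree two. Condition 1 gives $\operatorname{Tr}\Phi=X\bullet S$, and it shows that $\Phi=\nu I$ exactly when $S=\nu X^{-1}$. If $(A,B)\in\ker\Phi'(X,S)$, differentiating (15) gives

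$$B=-\operatorname{sym}\left(X^{-1}AX^{-1}\Lambda(\Phi)\right). \tag{16}$$

Since $AX^{-1}A$ is symmetric, (15) and (16) imply that

$$A\bullet B=-(AX^{-1}A)\bullet S. \tag{17}$$

This is negative unless $A=0$, in which case $B=0$. By Lemma 2.2, every pair is regular.

Conversely, let $\Phi=\mathcal L_X(S)$ have the stated properties. By Lemma 2.2, condition (a) holds everywhere, and $\mathcal L_X$ is invertible. We claim that this sign condition forces the identity (17) on every kernel. The identity and the hypotheses are invariant under scaling, so it suffices to treat $X=I$.

The kernel at $(I,S)$ consists of the pairs $(A,-\Gamma(A,S))$, where $\Gamma$ is bilinear. Constancy of $\Phi(X,X^{-1})$, homogeneity and the trace condition give, respectively,

$$\Gamma(A,I)=A,\qquad\Gamma(I,S)=S,\qquad\operatorname{Tr}\Gamma(A,S)=A\bullet S.$$

Define $M(A)\in\mathcal S^n$ by $M(A)\bullet S=A\bullet\Gamma(A,S)$. Condition (a) and these identities yield

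$$M(A)\succeq0,\qquad\operatorname{Tr}M(A)=A\bullet A,\qquad M(A+tI)=M(A)+2tA+t^2I.$$

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$, with eigenvalues $a_i$. The numbers

$$u_i^TM(A-a_iI)u_i=u_i^TM(A)u_i-a_i^2$$

are nonnegative and have sum zero, so each is zero. Since $M(A-a_iI)\succeq0$, it follows that $M(A-a_iI)u_i=0$, that is, $M(A)u_i=a_i^2u_i$. Hence $M(A)=A^2$, which proves the claim.

For $V\in\mathcal S^n$, let $S_V(X)\equiv\mathcal L_X^{-1}(V)$. By (17),

$$A\bullet S_V'(X)[A]+(AX^{-1}A)\bullet S_V(X)=0.$$

This holds first when $S_V(X)\succ0$, and then for all $V$ by linearity. It says that $S_V(X)\bullet\dot X$ is constant along geodesics, so $XS_V(X)X$ is a Killing field. By Lemma 3.6, $S_V(X)=\operatorname{sym}(X^{-1}\Lambda(V))$ for a unique matrix $\Lambda(V)$, which must depend linearly on $V$. Condition 1 follows from $S_I(X)=X^{-1}$ and $X\bullet S_V(X)=\operatorname{Tr}V$. Condition 2 follows from the invertibility of $\mathcal L_X$. ∎

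For a map with trace $X\bullet S$, Assumptions 5 and 6 of [3] require every orbit to contain a pair with two properties. The operator $\Phi_x\Phi_s^*$ must be self-adjoint and positive definite there, and the pair must minimize $\mu-\lambda_{\min}[\Phi]$ over the orbit.

**Corollary 3.8.** *If $\Phi$ is linear in $S$ and satisfies Assumption D and Assumptions 5 and 6 of [3], then it has a singular pair.*

*Proof.* Otherwise $\Phi$ is given by (15). Choose an orbit on which $XS$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$, and a pair $(X,S)$ in it with the two properties above. Let $V\equiv\Phi(X,S)$, and write $X^{-1}\Lambda(V)=S+K$ with $K$ skew-symmetric. By (16),

$$\Phi_s^{-1}\Phi_x(A)=\operatorname{sym}(X^{-1}AS)+\operatorname{sym}(X^{-1}AK).$$

As operators acting on $A$, the left-hand side and the first term are self-adjoint, and the second term is skew-adjoint. So the second term vanishes. This means that $X^{1/2}KX^{1/2}$ commutes with every symmetric matrix. Hence $K=0$ and $\Lambda(V)=XS$.

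Put $V'\equiv(V+\mu I)/2$, so that $\Lambda(V')$ has the distinct eigenvalues $(\lambda_i+\mu)/2$. By Horn's theorem [6], every vector majorized by $\lambda$ is the diagonal of a real symmetric matrix with eigenvalues $\lambda$. Let $D$ be such a matrix with diagonal entries $(\lambda_i+\mu)/2$, and let $L$ be lower triangular with $\operatorname{sym}(L)=D$. Since $L$ and $\Lambda(V')$ have the same distinct eigenvalues, $L=R^{-1}\Lambda(V')R$ for some $R$.

The pair $R\cdot(I,D)$ lies in the chosen orbit, and (15) shows that $\Phi=V'$ there. Passing from $V$ to $V'$ halves $\mu-\lambda_{\min}[V]$. This quantity is positive, since $\operatorname{Tr}V=n\mu$ and $V\ne\mu I$. Thus $(X,S)$ is not a minimizer, a contradiction. ∎

## 4 Examples

We first show that the four maps of [3] attain the bounds of Theorems 3.3 and 3.4. By Proposition 2.4(a), the constant $8/(n+8)$ in those theorems is then sharp as well. We finish with an explicit map from Theorem 3.7.

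### 4.1 The $XS+SX$ Map

**Theorem 4.1.** *For $n\ge3$, the map (2) satisfies Assumption B and has threshold 9.*

*Proof.* The map is bilinear and $\Phi(I,S)=S$, so Theorem 3.3 gives $\rho^*(\Phi)\le9$. For nonzero $U\in\mathcal S^n$, we have $U\bullet\Phi=\operatorname{Tr}(UXS)$, and hence $\Phi_x^*(U)\bullet\Phi_s^*(U)=q_{(X,S)}(U)$. Since $\operatorname{Tr}U^2>0$, Lemma 2.3(a) shows that this is positive when $\rho(X,S)<9$. By Lemma 2.2, such pairs are regular. ∎

### 4.2 The $L_x^TSL_x$ and $X^{1/2}SX^{1/2}$ Maps

**Theorem 4.2.** *Let $n\ge3$, let $R=R(X)$ be a semialgebraic $C^2$ choice of a square matrix with $RR^T=X$, and let $\Phi(X,S)=R^TSR$. Then $\Phi$ satisfies Assumption C, and so $\rho^*(\Phi)\le9$. Equality holds for the maps (3) and (4).*

*Proof.* Assumption A holds because $\Phi$ is similar to $XS$. We have $\Phi^P(X,S)=\widetilde R^TS\widetilde R$, where $\widetilde R\equiv P^{-1}R(PXP^T)$ satisfies $\widetilde R\widetilde R^T=X$. The norms of $\widetilde R$ and $\widetilde R^{-1}$ therefore do not depend on $P$. This bounds both the values and the right inverse $H\mapsto(0,\widetilde R^{-T}H\widetilde R^{-1})$, so Theorem 3.4 applies.

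Let $(A,B)$ be a nonzero element of $\ker\Phi'(X,S)$, and put $G\equiv R'(X)[A]\,R^{-1}$. Differentiating $X=RR^T$ and $\Phi=R^TSR$ shows that $(A,B)=\xi_G$. For (3), the matrix $G$ is triangular. For (4), it is the product of a symmetric matrix and a positive definite one. In both cases its eigenvalues are real, so $\operatorname{Tr}G^2\ge0$. If $\rho(X,S)<9$, Lemma 2.3(a) gives $A\bullet B=-4q_{(X,S)}(G)<0$, and the pair is regular. ∎

### 4.3 The $W^{1/2}XSW^{-1/2}$ Map

**Theorem 4.3.** *For $n\ge3$, the map (5) satisfies Assumption C and has threshold 9.*

*Proof.* The map is semialgebraic. With $R\equiv W^{-1/2}$ and $V\equiv W^{1/2}XW^{1/2}$, we have

$$X=RVR,\qquad S=R^{-1}VR^{-1},\qquad\Phi=V^2. \tag{18}$$

Scaling by $P$ replaces $W^{-1}$ by $PW^{-1}P^T$. Hence $\Phi^P=Q^T\Phi Q$, where $Q\equiv W^{1/2}P^{-1}(PW^{-1}P^T)^{1/2}$ is orthogonal. So the values are bounded. Along the direction $(RHR,R^{-1}HR^{-1})$, the matrices $W$ and $Q$ remain fixed, and the derivative of $\Phi^P$ is $Q^T(VH+HV)Q$. This is an invertible function of $H\in\mathcal S^n$, and the norm of its inverse does not depend on $P$. Thus Theorem 3.4 applies.

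Now let $(A,B)$ be a nonzero element of $\ker\Phi'(X,S)$, and use a dot for derivatives in this direction. From $V\dot V+\dot VV=0$ we get $\dot V=0$. Then (18) gives $(A,B)=\xi_G$ with $G\equiv\dot RR^{-1}$, which has real eigenvalues. As in Theorem 4.2, every pair with spread below 9 is regular. ∎

### 4.4 A Map Without Singular Pairs

The choice $\Lambda(V)=V$ is admissible, since a symmetric matrix with purely imaginary eigenvalues is zero. For this choice, (15) is the Lyapunov equation

$$X\Phi+\Phi X=2XSX. \tag{19}$$

In an eigenbasis of $X$, its solution is $\Phi_{ij}=2x_ix_jS_{ij}/(x_i+x_j)$. The map thus uses the harmonic mean of the eigenvalues of $X$ where (2) uses the arithmetic mean and (4) the geometric mean. The first equation of (6) becomes

$$\Delta S+\operatorname{sym}(X^{-1}\Delta X\,X^{-1}\Phi)=\nu X^{-1}-S.$$

**Theorem 4.4.** *For the map (19), the Newton direction exists and is unique at every strictly feasible point of every SDP, under every scaling. The map is semialgebraic, is bounded on each orbit, and equals $XS$ on commuting pairs.*

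*Proof.* The first statement and rationality follow from Theorem 3.7. The solution of (19) is positive definite and has trace $X\bullet S$, so it is bounded on each orbit. If $X$ and $S$ commute, then $XS$ solves (19). ∎

This example shows that smoothness at the origin cannot be dropped from Theorem 3.3, and that the bound on right inverses cannot be dropped from Theorem 3.4. By Corollary 3.8, the analysis of [3] does not apply to it, and we claim no iteration bound for it. We also leave open whether a polynomial map that violates the nondegeneracy in Assumption B can have a threshold above 9.
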